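\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Round Complexity of\\ Distributed Stochastic Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ machines holds $n$ i.i.d.\ Gaussian samples in $\R^d$ and may send one vector per round to a center. How many rounds are needed to estimate the leading principal component as accurately as the pooled data allow? In the hardest regime, the shift-and-invert method of Garber, Shamir and Srebro takes $\tilde O(m^{1/4})$ rounds. We show that the worst-case answer is $d^{1/5}$, up to logarithmic factors. More precisely, we give an algorithm that takes $\tilde O(\min\{m^{1/4},d^{1/5}\})$ rounds, and we prove two matching lower bounds for polynomially large $n$. The first holds for every $m$ and for all protocols that communicate linear measurements of the local covariance matrices. The second holds for \emph{arbitrary} protocols with bounded message length once $m\ge d^6$. Both are also tight in the eigengap and the bandwidth, and show that with fewer rounds the output is nearly orthogonal to the principal component. The main tool is a reduction from noisy linear measurements of random unitary matrices to exact matrix--vector queries to their product.
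\end{abstract}

\section{Introduction}

In stochastic Principal Component Analysis (PCA), one estimates the leading eigenvector of a covariance matrix $X\in\R^{d\times d}$ from independent samples. We consider the case where the samples are spread over $m$ machines, $n$ on each, and a machine can afford to send vectors but not matrices. The goal is to match the accuracy of the centralized estimator, which sees all $mn$ samples, in as few communication rounds as possible. Garber, Shamir and Srebro \cite{GSS} formulated this problem and gave two kinds of algorithms for it.

Algorithms of the first kind aggregate the local eigenvectors in one round \cite{GSS,Fan,CBD}. Their guarantees require each machine to have enough data to estimate the eigenvector roughly on its own. Algorithms of the second kind are iterative. The method of \cite{GSS} runs shift-and-invert iterations, preconditioned by one machine's covariance. It takes $\tilde O(m^{1/4})$ rounds even when the pooled sample is only just large enough for estimation. Later work treats eigenspaces \cite{Chen}, Riemannian and quantized methods \cite{HP,Alimisis}, and spiked models, in which logarithmically many rounds can suffice \cite{LZZ}. These results leave open whether polynomially many rounds are ever necessary.

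We show that they are, and we identify the exponent. A small change to the method of \cite{GSS} gives $\tilde O(\min\{m^{1/4},d^{1/5}\})$ rounds. Our main result is that this cannot be improved. In particular, with many machines, $\tilde\Theta(d^{1/5})$ rounds are necessary and sufficient, whatever the machines compute and however they encode their messages.

We know of no earlier polynomial lower bound on rounds for this problem. Arjevani and Shamir \cite{AS} prove round lower bounds for convex optimization under a span assumption on the algorithm, with adversarially chosen local functions, and they ask for assumption-free multi-round bounds. Lower bounds for eigenvector computation \cite{SER,BHSW,BN} concern matrix--vector queries to one matrix, and do not allow the algorithm to hold a noisy copy of it. For general linear measurements, Kacham and Woodruff \cite{KW} prove nearly logarithmic lower bounds on rounds. Lower bounds for distributed estimation \cite{ZDJW,BGMNW,BHO} count bits, and do not explain why rounds are needed here.

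Two features make a tight bound difficult. The center's own sample can be substantially correlated with every part of the hard instance. Moreover, to reach the exponent $1/5$ we must let the protocol learn a $1/\mathrm{polylog}(d)$ fraction of the entire matrix. Our hard instance is built from $O(\log d)$ random unitary matrices. We show that, outside a subspace that we reveal, such partial knowledge of the factors says almost nothing about how their product acts.

\section{Preliminaries}

\subsection{Notation and problem setting}

We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Complex vectors and matrices carry the real inner product $\ip{a,b}=\operatorname{Re}\tr(a^*b)$. Spans and orthogonal complements in complex spaces are complex. The letters $C,c$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide polylogarithmic factors in the problem parameters.

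Machine $i\in[m]$ holds $n\ge d$ independent samples from $\cN(0,X)$, with empirical covariance $\hat X_i$. Let $\hat X=\frac1m\sum_i\hat X_i$, and let $v_1,\hat v_1$ be leading unit eigenvectors of $X,\hat X$. For $\kappa\ge1$ define
\[
\cG(\kappa)=\big\{X\succeq0:\ \|X\|\le2,\ \ \lambda_1(X)-\lambda_2(X)\ge\delta\big\},\qquad \delta=\frac{\sqrt{d/n}}{\kappa}.
\]
Thus $\kappa$ is the ratio of one machine's sampling error to the eigengap. Protocols know $\kappa$.

Machine 1 is the center. In a round, it sends messages to the other machines, which then reply simultaneously. At the end it outputs a unit vector $w$. We consider two models with \emph{bandwidth} $k\in[d]$.
\begin{itemize}
\item In a \emph{linear protocol}, the center chooses $kd$ symmetric matrices $Q$ for each machine $i$ in each round, and receives the numbers $\ip{Q,\hat X_i}$ exactly. This allows $k$ matrix--vector products per machine, with different vectors on different machines.
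\item In a \emph{general protocol}, each reply consists of $kd$ bits. It may be any function of the machine's sample, the messages it has received, and shared or private randomness.
\end{itemize}
In our lower bounds, local computation and the center's messages are unlimited.

\subsubsection{The centralized solution}

The empirical covariance of $n'$ Gaussian samples is within
\begin{equation}\label{eq:conc}
C\|X\|\Big(\sqrt{(d+t)/n'}+(d+t)/n'\Big)
\end{equation}
of $X$ in spectral norm, with probability at least $1-2e^{-t}$ \cite{Ver}. By the Davis--Kahan theorem, $1-\ip{\hat v_1,v_1}^2=O(\kappa^2/m)$ with probability at least $1-2e^{-d}$. This is the minimax rate for $\delta\le1$ and $\kappa\le\sqrt m$ \cite{CMW}. The range of interest is therefore $\kappa\le c\sqrt m$, and its upper end is the hardest regime.

\subsection{Informal statement of main results and previous algorithms}

Our bounds are expressed through
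\[
T_*=\min\Big\{\kappa^{1/2},\ \Big(\frac{\kappa^2d}{mk}\Big)^{1/5}\Big\}.
\]
Table~\ref{tab} compares them with earlier ones.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}\hline
 & Rounds on $\cG(\kappa)$ & Rounds for $\kappa\asymp\sqrt m$\\\hline
Sending the local covariances & $d$ & $d$\\
Distributed Lanczos & $\delta^{-1/2}$ & $(mn/d)^{1/4}$\\
Locally preconditioned shift-and-invert \cite{GSS} & $\kappa^{1/2}$ & $m^{1/4}$\\\hline
Upper bound (Theorem~\ref{thm:upper}) & $1+T_*$ & $\min\{m^{1/4},d^{1/5}\}$\\
Lower bound, linear protocols (Theorem~\ref{thm:lower}) & $T_*$ & $\min\{m^{1/4},d^{1/5}\}$\\
Lower bound, general protocols, $m\ge d^6$ (Theorem~\ref{thm:lower}) & $T_*$ & $d^{1/5}$\\\hline
\end{tabular}
\caption{Rounds needed to reach the centralized error with $k=1$, up to logarithmic factors. The lower bounds assume $n\ge md^4$.}\label{tab}
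\end{table}

\subsubsection{Main results}

\paragraph{A faster algorithm.} In either model, $\hat v_1$ can be computed to high precision in $\tilde O(1+T_*)$ rounds (Theorem~\ref{thm:upper}).

\paragraph{Matching lower bounds.} Let $n\ge md^4$. With at most $T_*/\ln^3d$ rounds, every linear protocol has $\E\ip{w,v_1}^2=o(1)$ on some $X\in\cG(\kappa)$. If $m\ge d^6$, so does every general protocol (Theorem~\ref{thm:lower}). In these ranges, the total sample size needed to estimate $v_1$ to small constant error in $T$ rounds is therefore
\[
mn=\tilde\Theta\Big(\frac d{\delta^2}\cdot\max\Big\{1,\ \min\Big\{\frac m{T^4},\frac d{kT^5}\Big\}\Big\}\Big).
\]

\paragraph{Scope.} We do not prove the lower bound for general protocols with $m<d^6$, or for $n<md^4$. Messages such as local eigenvectors are nonlinear, so only the bound for general protocols covers them. Our benchmark is the minimax rate for Gaussian data. The benchmark $b^2/(\delta^2mn)$ of \cite{GSS}, for data with $\|x\|^2\le b$, is larger by a factor of order $d$ when $b\asymp d$. Our lower bounds do not concern that weaker target.

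\subsubsection{Previous algorithms}

Distributed Lanczos uses one product with $\hat X$ per round, so its cost grows with $n$ at fixed $\kappa$. The analysis in \cite{GSS} gives $\tilde O(\sqrt{1+\|\hat X_1-\hat X\|/\delta})$ rounds, which is $\tilde O(\sqrt\kappa)$ by \eqref{eq:conc}. Both methods are linear protocols. Theorem~\ref{thm:lower} shows that the method of \cite{GSS} is optimal among linear protocols, up to logarithms, when $mk\sqrt\kappa\le d$. Theorem~\ref{thm:upper} improves on it in the remaining range.

\section{A Multi-round Algorithm based on a Sketched Preconditioner}\label{sec:upper}

The algorithm first spends some rounds improving the center's estimate of $\hat X$, and then uses this estimate as a preconditioner. Collecting subsamples or Hessian sketches at a server is a known idea in convex optimization \cite{Hendrikx,FLECS}. The second phase is the method of \cite{GSS}, which builds on \cite{GH,Disco}. We use it in the following form, proved in the appendix for completeness.

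\begin{lemma}\label{lem:si}
Suppose that $\hat X$ has eigengap at least $\delta'$, and that the center knows a symmetric $\tilde X$ and a number $\mu\ge\delta'$ with $\|\tilde X-\hat X\|\le\mu$. Then $\tilde O(\sqrt{\mu/\delta'})$ products with $\hat X$ suffice to find a unit vector $w$ with $1-\ip{w,\hat v_1}^2\le\epsilon$, with probability $1-p$. The products are needed only to $\tilde O(1)$ bits per entry.
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\kappa\le c\sqrt m$ and $\epsilon,p\in(0,1)$. In both models there is a protocol with $\tilde O(1+T_*)$ rounds that, for every $X\in\cG(\kappa)$, satisfies $1-\ip{w,\hat v_1}^2\le\epsilon$ with probability at least $1-p-2e^{-d}$.
\end{theorem}

\begin{proof}
By \eqref{eq:conc}, except with probability $p/3+2e^{-d}$, the eigengap of $\hat X$ is at least $\delta/2$ and $\max_i\|\hat X_i-\hat X_1\|\le\sigma$, where $\sigma=\tilde O(\kappa\delta)$. If $T_*=\sqrt\kappa$, apply Lemma~\ref{lem:si} with $\tilde X=\hat X_1$.

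Otherwise let $s=k\lceil T_*\rceil$, and note that $ms/d\ge\kappa^2/T_*^4\ge1$. In $\lceil T_*\rceil$ rounds, machine $i$ sends the columns of $\hat X_i$ with independent uniform indices $j(i,1),\dots,j(i,s)$. The center forms
\[
Z=\frac d{ms}\sum_{i=1}^m\sum_{t=1}^s(\hat X_i-\hat X_1)\,e_{j(i,t)}e_{j(i,t)}^\top,\qquad \tilde X=\hat X_1+\tfrac12(Z+Z^\top).
\]
Given the data, $\E Z=\hat X-\hat X_1$. Each summand has norm at most $\sigma d/(ms)$, and both matrix variances of $Z$ have norm at most $\sigma^2d/(ms)$. By the matrix Bernstein inequality \cite{Tropp}, with probability $1-p/3$,
\[
\|\tilde X-\hat X\|=\tilde O\big(\sigma\sqrt{d/(ms)}\big)=\tilde O(\delta T_*^2).
\]
Lemma~\ref{lem:si} now finishes in $\tilde O(1+T_*)$ rounds. A general protocol sends each number with $\tilde O(1)$ bits, which multiplies the number of rounds by $\tilde O(1)$.
\end{proof}

\paragraph{Remark.} The proof uses the distribution only through $\sigma$ and the eigengap of $\hat X$. For the bounded data of \cite{GSS}, we have $\sigma=\tilde O(b/\sqrt n)$. Their bound of $\tilde O(m^{1/4})$ rounds thus improves to $\tilde O(\min\{m^{1/4},d^{1/5}\})$, once machines may be asked about different vectors.

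\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\ge C$, $k\in[d]$, $\kappa\le\sqrt m$, $n\ge md^4$ and $1\le T\le T_*/\ln^3d$. Consider a randomized $T$-round protocol with bandwidth $k$. Suppose that either
\begin{itemize}
\item[(a)] it is a linear protocol, or
\item[(b)] it is a general protocol and $m\ge d^6$.
\end{itemize}
Then there is an $X\in\cG(\kappa)$ for which its output satisfies $\E\ip{w,v_1}^2\le C/\sqrt{\ln d}$.
\end{theorem}

The exponent $1/5$ can be anticipated as follows, for $k=1$ and $\kappa=\sqrt m$. We hide $v_1$ behind $L$ multiplications by a random matrix. This requires a matrix of norm about $L^2\delta$, which each machine sees with signal-to-noise ratio $L^4/m$. Hence $T$ rounds convey about $L^4dT$ bits on its $d^2$ entries. We will show that about $L$ rounds are needed as long as $L^4dT\ll d^2$ and $L^4\ll m$. Taking $L\approx T$ gives the theorem.

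\subsection{The hard instance}

Let $K=2\lceil3\ln d\rceil$ and $N=\lfloor d/(2K)\rfloor$. Identify the first $2KN$ coordinates of $\R^d$ with $H_0\oplus\dots\oplus H_{K-1}$, where each $H_a$ is a copy of $\C^N$, and put $H_K=H_0$. Let $U_a:H_{a-1}\to H_a$, for $a\in[K]$, be independent Haar unitaries. Write $U=(U_1,\dots,U_K)$, let $\cU$ be the block-cyclic unitary with these blocks, and let
\[
W=U_K\cdots U_1 .
\]
Fix a unit vector $e\in H_0$ and a number $L\ge2K$. With $z=1-1/L$ and $\beta=z^{-1}-z\le4/L$, define
\[
A=\cU+\cU^*+\beta\,e\ip{e,\cdot},\qquad y=\sum_{t\in\mathbb Z}z^{|t|}\,\cU^te .
\]
Extended by zero, $A$ is a real symmetric $d\times d$ matrix with $\|A\|\le3$. The covariance will be $I+\eta A$ for some $\eta>0$, so $v_1$ now denotes the leading eigenvector of $A$.

We will use the Poincar\'e inequality for the unitary group \cite{MM}: a function of independent $N\times N$ Haar unitaries that is $1$-Lipschitz in Frobenius norm has variance at most $C/N$.

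\begin{lemma}\label{lem:spec}
Let $\varepsilon=L^5/N$. With probability at least $1-C\sqrt\varepsilon$, the eigengap of $A$ is at least $1/(2L^2)$, and every unit vector $w$ satisfies $\ip{w,v_1}^2\le8\ip{w,y}^2/L+C\sqrt\varepsilon$.
\end{lemma}

\begin{proof}
We may assume that $\varepsilon$ is small. The law of $\cU$ is invariant under multiplication by a unit complex number, so $\E\cU^t=0$ for $t\ne0$. Hence $\E\ip{e,y}=1$ and $\E\|y\|^2=\frac{1+z^2}{1-z^2}\ge0.8L$. The map $U\mapsto y$ is $2L^2$-Lipschitz. By the Poincar\'e and Chebyshev inequalities, with probability $1-C\sqrt\varepsilon$,
\[
\|y\|^2\ge L/4\qquad\text{and}\qquad|\ip{e,y}-1|\le\varepsilon^{1/4}L^{-1/2}.
\]
Let $\lambda=z+z^{-1}\ge2+L^{-2}$. Comparing coefficients gives $(\lambda I-\cU-\cU^*)y=\beta e$. Therefore
\[
\|(A-\lambda I)y\|=\beta\,|\ip{e,y}-1|\le8\varepsilon^{1/4}L^{-2}\|y\|.
\]
By interlacing, $\lambda_2(A)\le2$. It follows that $\lambda_1(A)\ge2+1/(2L^2)$, and that $y/\|y\|$ is within $C\varepsilon^{1/4}$ of $\pm v_1$.
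\end{proof}

\subsection{Exact queries to a random unitary}

We first consider an algorithm that queries a Haar unitary $W$ in batches. In each batch it chooses one of $W,W^*$ and a set of vectors, and receives their images. The next lemma allows a number of queries proportional to the dimension, which is essential for the exponent $1/5$.

\begin{lemma}\label{lem:query}
There is a constant $c_0\in(0,1/4)$ such that the following holds. Let $\zeta\in[1/2,1)$ and $\ell=1/(1-\zeta)\le N^{1/4}$. Suppose that an algorithm makes at most $q\le c_0N$ queries, in $T\ge1$ batches, to an $N\times N$ Haar unitary $W$. If it outputs $g$ with $\|g\|\le1$, then
\[
\E\,|g^*(I-\zeta W)^{-1}e|^2\le C\,(T+\ell q/N).
\]
\end{lemma}

\begin{proof}
\emph{A martingale.} At any time, $W$ is known on some subspace. Let $F$ equal $W$ on that subspace and zero on its complement. Put
\[
P=I-F^*F,\qquad P'=I-FF^*,\qquad R=(I-\zeta F)^{-1},\qquad x=Re.
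\]
Given the history, $W-F$ is a Haar isometry from the range of $P$ onto the range of $P'$. Its law is invariant under multiplication by a unit complex number. The function $t\mapsto(I-\zeta F-\zeta t(W-F))^{-1}$ is analytic on the closed unit disc. By the mean value property, $R$ is the conditional expectation of $(I-\zeta W)^{-1}$. In particular, $x$ is a martingale.

Let $G=R+R^*-I$, $\phi=e^*Ge$ and $\psi=\tr G/N$. These are also martingales. When $F=W$, the variable $\phi$ has mean $1$ and is $2\ell^2$-Lipschitz in $W$, and $\psi$ is an average of $N$ variables with the same law. The Poincar\'e and Doob inequalities give
\begin{equation}\label{eq:doob}
\E\max\phi^2\le C,\qquad\E\max\psi^2\le C,
\end{equation}
where the maxima are over time. Since $\zeta FR=\zeta RF=R-I$,
\[
G=R^*\big((1-\zeta^2)I+\zeta^2P\big)R=R\big((1-\zeta^2)I+\zeta^2P'\big)R^*.
\]
Also $P'R=P'$, so $P'GP'=P'$. These identities imply
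\begin{equation}\label{eq:flux}
\|Px\|^2\le4\phi,\qquad\|RP'\|_F^2\le4N\psi,\qquad\|RP'\|^2\le\ell,\qquad\|\zeta PRP'\|\le1 .
\end{equation}

\emph{One batch.} Condition on the history and on the choice of the next batch. The batch replaces $F$ by $F+VQ^*$, where $Q$ and $V$ have $j$ orthonormal columns in the ranges of $P$ and $P'$ respectively. For queries to $W$, the frame $Q$ is fixed and $V$ is uniform. For queries to $W^*$, the roles are reversed. We may assume $j\ge1$.

A standard net argument shows that the projection of a uniform $j$-frame, in dimension at least $N/2$, onto a fixed subspace of dimension at most $j$ has norm at most $C\sqrt{(j+t)/N}$, with probability $1-2e^{-t}$. By the last bound in \eqref{eq:flux}, if $c_0$ is small then
\[
\mathcal B=\{\|\zeta Q^*RV\|\le1/2\}
\]
has probability at least $1-2e^{-cN}$. Let $x'$ be the new value of $x$. Always $\|x'-x\|\le2\ell$. On $\mathcal B$, the resolvent identity gives
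\[
x'-x=\zeta Ru,\qquad u=V(I-\zeta Q^*RV)^{-1}Q^*x,\qquad\|u\|\le2\|Q^*x\|\le2\|Px\|.
\]
If $Q$ is uniform, then $\E\|Q^*x\|^2\le2j\|Px\|^2/N$, and so $\E[\|Ru\|^2;\mathcal B]\le C\phi\,\ell j/N$.

If $V$ is uniform, let $\Pi$ be the projection onto the range of $P'R^*Q$, which has dimension at most $j$. On $\mathcal B$ we have $\|\Pi u\|\le2\|\Pi V\|\|Px\|$, so $\E[\|R\Pi u\|^2;\mathcal B]\le C\phi\,\ell j/N$. Rotating $V$ within the range of $P'-\Pi$ changes neither its law nor $Q^*RV$. Hence, on $\mathcal B$, the vector $u-\Pi u$ is isotropic in that range, whose dimension is at least $N/2$. This gives
\[
\E[\|R(u-\Pi u)\|^2;\mathcal B]\le8\|Px\|^2\|RP'\|_F^2/N\le C\phi\psi .
\]
In both cases, $\E\|x'-x\|^2\le C(1+\phi\psi+\phi\,\ell j/N)$.

\emph{Summing.} Martingale increments are orthogonal, so \eqref{eq:doob} shows that the final $x$ has $\E\|x\|^2\le C(T+\ell q/N)$. Given the final history, $g^*(I-\zeta W)^{-1}e$ has mean $g^*x$. By the Poincar\'e inequality, its variance is at most $C\ell^4/N\le C$.
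\end{proof}

\subsection{Products of weakly known unitaries}

The next lemma says that a product of independent, moderately biased unitaries maps a fixed vector to an almost uniform one. The bias is measured by the \emph{spectral} norm of the gradient of the log-density. Each factor may be very far from Haar measure in total variation.

\begin{lemma}\label{lem:mix}
Let $p\ge3$. Let $V_1,\dots,V_J$ be independent $p\times p$ unitaries, where $V_a$ has density proportional to $e^{h_a}$ with respect to Haar measure and $h_a:\C^{p\times p}\to\R$ is smooth. For every unit vector $x_0$, the total variation distance between $V_J\cdots V_1x_0$ and a uniform unit vector is at most
\[
\pi p\prod_{a=1}^J\frac{\E\|\nabla h_a(V_a)\|}{p-1}.
\]
\end{lemma}

\begin{proof}
We first show that an $r\times r$ unitary $V$ with density proportional to $e^h$ satisfies
\begin{equation}\label{eq:ibp}
\|\E V\|\le\E\|\nabla h(V)\|/r .
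\end{equation}
For skew-Hermitian $B$, invariance of Haar measure under $V\mapsto e^{tB}V$ gives $\E[BV+\ip{\nabla h\,V^*,B}V]=0$. Multiply on the left by $B$ and sum over an orthonormal basis of the skew-Hermitian matrices, for which $\sum B^2=-rI$. The result is $r\,\E V=\E[\tfrac12(\nabla h\,V^*-V\nabla h^*)V]$, which proves \eqref{eq:ibp}.

Let $x_a=V_ax_{a-1}$. For $a\ge1$, it has a smooth positive density $f_a$ with respect to the uniform measure. Define $s_a(x)\in x^\perp$ by $\ip{s_a(x),\xi}=\partial_\xi\ln f_a(x)$ for all $\xi\in x^\perp$.

Up to normalization, $f_1(x)$ is the average of $e^{h_1}$ over $\{V:Vx_0=x\}$. Differentiating along the rotation generated by $B=\xi x^*-x\xi^*$ gives $\ip{s_1(x),\xi}=\E[\ip{\nabla h_1,BV_1}\mid x_1=x]$. The nuclear norm of $B$ is at most $2\|\xi\|$, so
\[
\E\|s_1(x_1)\|\le2\,\E\|\nabla h_1\|.
\]
For $a\ge2$, differentiating $f_a(x)=\E f_{a-1}(V_a^*x)$ gives
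\[
s_a(x_a)=\E[V_as_{a-1}(x_{a-1})\mid x_a].
\]
Given $x_{a-1}$ and $x_a$, the restriction $V_a:x_{a-1}^\perp\to x_a^\perp$ still has density proportional to $e^{h_a}$. Apply \eqref{eq:ibp} to it with $r=p-1$. Since $V_a$ is independent of $x_{a-1}$,
\[
\E\|s_a(x_a)\|\le\frac{\E\big[\|\nabla h_a(V_a)\|\,\|s_{a-1}(x_{a-1})\|\big]}{p-1}=\frac{\E\|\nabla h_a\|}{p-1}\,\E\|s_{a-1}(x_{a-1})\|.
\]

Finally, let $x,x'$ be independent uniform unit vectors, and let $\xi$ be a uniform unit vector orthogonal to both. Join $x$ to $\xi$ and $\xi$ to $x'$ by quarter circles. At each time, the point on this path is uniform and its velocity is orthogonal to it. Hence $\E|f_J(x)-f_J(x')|\le\pi\,\E\|s_J(x_J)\|$. The total variation distance is $\frac12\E|f_J(x)-1|$, which is at most half of this.
\end{proof}

\subsection{Noisy linear measurements}

A \emph{measurement algorithm} for an unknown vector $\theta$ works in rounds. In each round it chooses finitely many vectors $Q_j$ and observes $\ip{Q_j,\theta}+\xi_j$, where the $\xi_j$ are fresh standard Gaussians. It has \emph{energy} $\cE$ if the sum of $\|Q_j\|^2$ over all rounds never exceeds $\cE$. For matrices, the norm in this definition is the Frobenius norm.

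\begin{proposition}\label{prop:meas}
If a measurement algorithm for $U$ has $T\ge1$ rounds and energy $\cE$, and outputs a unit vector $w$, then
\[
\E\ip{w,v_1}^2\le C\Big(\frac{KT}L+\frac{K^2\cE}{N^3}+\sqrt{\frac{L^5}N}\Big).
\]
\end{proposition}

Energy of order $KN^3$ suffices to observe every entry of $U$ at constant signal-to-noise ratio. So about $L$ rounds remain necessary until the energy is within logarithmic factors of that level. In the proof we reveal the heavily measured directions, by analogy with query-to-communication lifting \cite{GPW}. Hiding a group element as a product of random factors is a classical device \cite{Kilian}.

\begin{proof}
We may assume that each of the three terms is below a small constant.

\emph{Step 1: one block at a time.} Replace each measurement $(Q^1,\dots,Q^K)$ by the $K$ measurements $\ip{\sqrt KQ^a,U_a}+\xi_a$. Their sum, divided by $\sqrt K$, reproduces the original observation. Every measurement now involves one block, and the energy is at most $K\cE$. Summing over the measurements of $U_a$ in round $r$, put
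\[
M_{a,r}=\sum_jQ_jQ_j^*,\qquad M'_{a,r}=\sum_jQ_j^*Q_j .
\]

\emph{Step 2: revealing heavy directions.} A \emph{thread} is a sequence $(u,U_1u,U_2U_1u,\dots,Wu)$, with positions $0,\dots,K$. We add certain threads to the history; the algorithm ignores them. Let $S_a$ be the span of the entries at position $a$ of the threads revealed so far. Let $P_{a,r}$ be the projection onto $S_a^\perp$ at the time round $r$ is answered, and define
\[
\Gamma_{a,r}=\sum_{s\le r}P_{a,s}M_{a,s}P_{a,s},\qquad\Gamma'_{a,r}=\sum_{s\le r}P_{a-1,s}M'_{a,s}P_{a-1,s}.
\]
Set $\tau=c_1N^2/K$, for a small constant $c_1$. After round $r$ is chosen, but before it is answered, \emph{mark} at position $a$ all eigenvectors of $M_{a,r}$ and $\Gamma_{a,r-1}$ with eigenvalue above $\tau$. Likewise mark those of $M'_{a,r}$ and $\Gamma'_{a,r-1}$ at position $a-1$. Then reveal threads until each $S_a$ contains all vectors marked at position $a$.

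The increment $\Gamma_{a,r}-\Gamma_{a,r-1}$ has norm at most $\tau$. It vanishes on the spectral subspace of $\Gamma_{a,r-1}$ above $\tau$. By induction, these subspaces increase with $r$, and
\begin{equation}\label{eq:var}
\|\Gamma_{a,r}\|\le2\tau,\qquad\|\Gamma'_{a,r}\|\le2\tau .
\end{equation}
Comparing traces shows that at most $4K\cE/\tau$ threads are needed over all rounds.

After the algorithm outputs $w$, mark its component $w_a\in H_a$ at position $a$, for $0\le a<K$, and reveal threads again. This determines $g_a=(U_a\cdots U_1)^*w_a$. Finally, reveal $W^se$ for $|s|\le\lceil L\rceil$, by marking one vector at a time at position $0$ or $K$. The total number of threads is at most
\[
q=4K\cE/\tau+K+2\lceil L\rceil\le c_0N.
\]

Let $\Xi_{a,r}$ be the sum of $\xi_jP_{a,s}Q_jP_{a-1,s}$ over the measurements of $U_a$ in rounds $s\le r$. This is a Gaussian series with predictable coefficients. By \eqref{eq:var}, both of its predictable quadratic variations have norm at most $2\tau$. The tail bound for such series \cite{TroppM} states that $\Pr(\|\Xi_{a,r}\|\ge t)\le2Ne^{-t^2/(4\tau)}$. Put $\Xi_a^{\max}=\max_r\|\Xi_{a,r}\|$. Since $\ln(2NT)\le K$, a sufficiently small $c_1$ gives
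\begin{equation}\label{eq:moment}
\big(\E(\Xi_a^{\max})^{K/2}\big)^{2/K}\le C\sqrt{\tau K}\le N/12 .
\end{equation}

\emph{Step 3: the far end of each thread is almost uniform.} We now specify the order in which threads are revealed. Start with the vectors marked at positions $a\le K/2$. Reveal their threads at positions $0,\dots,K/2$ only, which involves just $U_1,\dots,U_{K/2}$. Orthonormalize these half-threads against the earlier threads and each other. Then complete them one at a time, revealing first the entry at position $K$ and then the remaining entries. Afterwards treat the vectors marked at positions $a>K/2$ symmetrically, using adjoints and ending at position $0$.

Condition on the history $\mathcal H$ just before a half-thread of the first kind is completed. Each observation so far was an exact or noisy linear observation of a single block, chosen as a function of the past. By Bayes' rule, the blocks are therefore conditionally independent. For $a>K/2$, the block $U_a$ is known on $S_{a-1}$. Its restriction $S_{a-1}^\perp\to S_a^\perp$ has density proportional to $e^{h_a}$ with respect to Haar measure, where
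\[
h_a(U_a)=-\frac12\sum_j\big(o_j-\ip{Q_j,U_a}\big)^2
\]
and the $o_j$ are the noisy observations of $U_a$. At the true value, the gradient with respect to this restriction is $\sum_j\xi_jQ_j$, compressed to a map $S_{a-1}^\perp\to S_a^\perp$. The subspaces $S_a$ only grow, so this is also a compression of the current $\Xi_{a,r}$. Thus $\|\nabla h_a(U_a)\|\le\Xi_a^{\max}$.

The midpoint of the half-thread is a known unit vector in $S_{K/2}^\perp$. Apply Lemma~\ref{lem:mix}, in which $p-1\ge N/4$. By conditional independence, the distance of the entry at position $K$ from a uniform unit vector in $S_K^\perp$ is at most
\[
\pi N\prod_{a>K/2}\frac{4\,\E[\|\nabla h_a\|\mid\mathcal H]}N\le\pi N\,\E\Big[\prod_{a>K/2}\frac{4\,\Xi_a^{\max}}N\ \Big|\ \mathcal H\Big].
\]
By H\"older's inequality and \eqref{eq:moment}, the expectation of this bound is at most $\pi N3^{-K/2}\le\pi N/d^3$. The same argument applies to half-threads of the second kind.

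\emph{Step 4: reduction to exact queries.} Define an ideal process using an independent Haar unitary $W'$. The far end of each thread is obtained by applying $W'$ or $W'^*$ to its known end, so it is conditionally uniform. Every other item is drawn from its real conditional law given the history so far. These laws are defined almost surely, since the real far ends have positive conditional densities. There are at most $N$ threads. By Step 3 and a step-by-step coupling, the real and ideal histories are within total variation distance $\pi/d$.

In the ideal process, the known ends of the half-threads of one kind in a round are all fixed before any of them is completed. Hence the vectors $g_a$ are produced by an algorithm that makes at most $q$ queries to $W'$, in at most $2T+2$ batches.

Let $\zeta=z^K\ge1/2$, so that $\ell=1/(1-\zeta)\le2L/K\le N^{1/4}$. Let $g_\pm=\sum_{a=0}^{K-1}z^{\pm a}g_a$, so that $\|g_\pm\|\le2\sqrt K$. The component of $y$ in $H_a$ is $\sum_sz^{|Ks+a|}U_a\cdots U_1W^se$. Therefore
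\begin{equation}\label{eq:overlap}
\ip{w,y}=\ip{g_+,(I-\zeta W)^{-1}e}+\ip{g_-,(I-\zeta W^*)^{-1}e-e}.
\end{equation}
The right side is $O(L)$. Truncating both power series at degree $\lceil L\rceil$ changes it by $O(1)$, because $\zeta^L\le\exp(-K)$. The truncated expression is a function of the history. Passing to the ideal process and applying Lemma~\ref{lem:query} to $W'$ and $W'^*$, we obtain
\[
\E\ip{w,y}^2\le CK\Big(T+\frac{Lq}{KN}\Big)+\frac{CL^2}d\le CL\Big(\frac{KT}L+\frac{K^2\cE}{N^3}+\frac LN\Big).
\]
Lemma~\ref{lem:spec} completes the proof.
\end{proof}

\subsection{From protocols to measurements}

Two lemmas connect Proposition~\ref{prop:meas} to distributed protocols. Both are proved in the appendix. The first is a quantitative form of the Gaussian approximation of Wishart matrices \cite{BDER,JL}.

\begin{lemma}\label{lem:wishart}
Let $n\ge Cd$ and $\|X-I\|\le\sqrt{d/n}$. Let $G$ be a standard Gaussian vector in the space of symmetric matrices with the Frobenius inner product. The Kullback--Leibler divergence of $\hat X_i$ from $X+\sqrt{2/n}\,G$ is at most $Cd^3/n$.
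\end{lemma}

The second says that, when the signal is weak, a bit can be simulated with about one unit of energy. It turns the Fisher information bound of Barnes, Han and \"Ozg\"ur \cite{BHO} into a simulation that preserves rounds.

\begin{lemma}\label{lem:bits}
At most $m$ machines hold independent vectors $Y_i\sim\cN(\theta,I)$, where $\|\theta\|\le\alpha$. In each of $T$ rounds, they simultaneously write $B$ bits each on a public blackboard, according to a deterministic protocol. For every $\Lambda\ge2$, there is a $T$-round measurement algorithm for $\theta$ with energy $C\Lambda^2mBT$ whose output, for every such $\theta$, is within total variation distance
\[
C\Big(\frac1\Lambda+\sqrt{mT}\,\alpha^2\ln^2(\Lambda mT)\Big)
\]
of the transcript.
\end{lemma}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The assumption on $T$ says that
\begin{equation}\label{eq:T}
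\frac{T^4}{\kappa^2}\le\ln^{-12}d,\qquad\frac{mkT^5}{\kappa^2d}\le\ln^{-15}d .
\end{equation}
Set
\[
L=T\ln^{3/2}d,\qquad\eta=2L^2\delta,\qquad X=I+\eta A .
\]
For large $d$ we have $L\ge2K$ and $\|X-I\|\le6L^2\delta\le\sqrt{d/n}$. Since $\kappa^2\le m$, \eqref{eq:T} also gives $L^5/N\le C\ln^{-6}d$. By Lemma~\ref{lem:spec}, $X\in\cG(\kappa)$ with probability at least $1/2$. It thus suffices to bound $\E\ip{w,v_1}^2$ on average over $U$.

The matrix $\hat X_i$ is a sufficient statistic, so machine $i$ can regenerate its sample from $\hat X_i$ and private randomness. By Lemma~\ref{lem:wishart} and Pinsker's inequality, replacing all the $\hat X_i$ by their Gaussian approximations costs $C\sqrt{md^3/n}\le C/\sqrt d$ in total variation. After subtracting known terms and rescaling, the machines hold independent vectors
\[
Y_i\sim\cN(\theta,I),\qquad\theta=\sqrt{n/2}\;\eta\,(\cU+\cU^*).
\]
As a real matrix, $\cU+\cU^*$ has squared Frobenius norm $4\sum_a\|U_a\|_F^2$, for arbitrary blocks $U_a$. So the linear map $U\mapsto\theta$ is $\rho$ times an isometry, where
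\[
\rho^2=2n\eta^2=8L^4d/\kappa^2 .
\]
In particular $\|\theta\|_F^2\le\rho^2d$. A measurement of $\theta$ is also a measurement of $U$, with at most $\rho^2$ times the energy.

We simulate the protocol by a measurement algorithm. In a preliminary round, measure $\theta$ in an orthonormal basis. This produces $Y_1$ with energy at most $d^2$.

In case (a), orthonormalize the successive queries to each machine. By rotational invariance, each answer is then a measurement with fresh noise and unit energy. The total is at most $mkdT$.

In case (b), condition on $Y_1$ and on all the random coins. The center's messages are then functions of the earlier replies, so Lemma~\ref{lem:bits} applies with $B=kd$, $\alpha^2=\rho^2d$ and $\Lambda=\sqrt{\ln d}$. By \eqref{eq:T}, $\alpha^2\le8d^3/(mT\ln^9d)$. Since $m\ge d^6$, the simulation error is at most
\[
\frac C{\sqrt{\ln d}}+\frac{Cd^3\ln^2m}{\sqrt m\,\ln^9d}\le\frac C{\sqrt{\ln d}} .
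\]

In both cases we obtain a measurement algorithm for $U$ with $T+1$ rounds and energy $\cE\le C\rho^2(d^2+mkdT\ln d)$. By \eqref{eq:T},
\[
\frac{K^2\cE}{N^3}\le C\ln^{11}d\,\Big(\frac{T^4}{\kappa^2}+\frac{mkT^5\ln d}{\kappa^2d}\Big)\le\frac C{\ln d},\qquad\frac{K(T+1)}L\le\frac C{\sqrt{\ln d}} .
\]
Proposition~\ref{prop:meas} now gives $\E\ip{w,v_1}^2\le C/\sqrt{\ln d}$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{FLECS} A. Agafonov, D. Kamzolov, R. Tappenden, A. Gasnikov, M. Tak\'a\v c. FLECS: A federated learning second-order framework via compression and sketching. arXiv:2206.02009.
\bibitem{Alimisis} F. Alimisis, P. Davies, B. Vandereycken, D. Alistarh. Distributed principal component analysis with limited communication. NeurIPS, 2021.
\bibitem{AS} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
\bibitem{BN} A. Bakshi, S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. arXiv:2304.03191.
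\bibitem{BHO} L. P. Barnes, Y. Han, A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.
\bibitem{BGMNW} M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC, 2016.
\bibitem{BHSW} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{BDER} S. Bubeck, J. Ding, R. Eldan, M. R\'acz. Testing for high-dimensional geometry in random graphs. Random Structures \& Algorithms, 2016.
\bibitem{CMW} T. Cai, Z. Ma, Y. Wu. Sparse PCA: Optimal rates and adaptive estimation. Ann. Statist., 2013.
\bibitem{CBD} V. Charisopoulos, A. Benson, A. Damle. Communication-efficient distributed eigenspace estimation. SIAM J. Math. Data Sci., 2021.
\bibitem{Chen} X. Chen, J. Lee, H. Li, Y. Yang. Distributed estimation for principal component analysis: An enlarged eigenspace analysis. JASA, 2022.
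\bibitem{Fan} J. Fan, D. Wang, K. Wang, Z. Zhu. Distributed estimation of principal eigenspaces. Ann. Statist., 2019.
\bibitem{GH} D. Garber, E. Hazan. Fast and simple PCA via convex optimization. arXiv:1509.05647.
\bibitem{GSS} D. Garber, O. Shamir, N. Srebro. Communication-efficient algorithms for distributed stochastic principal component analysis. ICML, 2017. arXiv:1702.08169.
\bibitem{GPW} M. G\"o\"os, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
\bibitem{Hendrikx} H. Hendrikx, L. Xiao, S. Bubeck, F. Bach, L. Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. ICML, 2020.
\bibitem{HP} L.-K. Huang, S. Pan. Communication-efficient distributed PCA by Riemannian optimization. ICML, 2020.
\bibitem{JL} T. Jiang, D. Li. Approximation of rectangular beta-Laguerre ensembles and large deviations. J. Theoret. Probab., 2015.
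\bibitem{KW} P. Kacham, D. Woodruff. Lower bounds on adaptive sensing for matrix recovery. NeurIPS, 2023.
\bibitem{Kilian} J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.
\bibitem{LZZ} Z. Li, X. Zhang, W. Zhou. Few-round distributed principal component analysis: Closing the statistical efficiency gap by consensus. arXiv:2503.03123.
\bibitem{MM} E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.
\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{TroppM} J. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
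\bibitem{ZDJW} Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. NeurIPS, 2013.
\bibitem{Disco} Y. Zhang, L. Xiao. DiSCO: Distributed optimization for self-concordant empirical loss. ICML, 2015.
\end{thebibliography}

\appendix

\section{Proofs Omitted from Section~\ref{sec:upper}}

\subsection{Proof of Lemma~\ref{lem:si}}

Consider a shift $\lambda$ with $\Delta=\lambda-\lambda_1(\hat X)\in[\delta'/6,3\mu]$. The matrices $M=\lambda I-\hat X$ and $B=(\lambda+\mu)I-\tilde X$ satisfy $M\preceq B\preceq(1+12\mu/\delta')M$. Apply the Chebyshev expansion of $1/x$ to $B^{-1/2}MB^{-1/2}$. This computes $M^{-1}u$ to within $\epsilon'\|u\|/\Delta$, using $O(\sqrt{\mu/\delta'}\ln(2\mu/(\delta'\epsilon')))$ products with $\hat X$. The Chebyshev recurrence amplifies rounding errors only polynomially in its length, so $\tilde O(1)$ bits per entry suffice.

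Draw a uniform unit vector $u$. With probability $1-p$, we have $\ip{u,\hat v_1}^2\ge cp^2/d$. Then, for every shift,
\[
\Delta\le\|M^{-j}u\|^{-1/j}\le\Delta\,(Cd/p^2)^{1/(2j)} .
\]
Take $j=\lceil C\ln(2d/(p\epsilon))\rceil$. Computing $M^{-j}u$ by approximate solves causes an error of at most $2j\epsilon'\Delta^{-j}$, which is negligible when $\epsilon'$ is polynomially small in $p\epsilon/d$. We can thus find a number $\Delta'\in[\Delta,3\Delta/2]$.

Start from $\lambda=\lambda_1(\tilde X)+2\mu$, so that $\Delta\in[\mu,3\mu]$. While $\Delta'>\delta'$, decrease $\lambda$ by $\Delta'/2$. Each step multiplies $\Delta$ by a factor in $[1/4,1/2]$ and keeps $\Delta\ge\delta'/6$. After $O(\ln(3\mu/\delta'))$ steps we stop with $\Delta\le\delta'$. The two largest eigenvalues of $M^{-1}$ then have ratio at least $2$, so normalizing $M^{-j}u$ gives the required vector. \qed

\section{Proofs Omitted from Section~\ref{sec:lower}}

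\subsection{Proof of Lemma~\ref{lem:wishart}}

On the positive definite cone, $S=\hat X_i$ has density proportional to $\det(S)^{(n-d-1)/2}\exp(-\frac n2\tr X^{-1}S)$. Its square root extends by zero to a $C^1$ function. The Gaussian density is proportional to $\exp(-\frac n4\|S-X\|_F^2)$. The gradient of the log-ratio of the two densities is
\[
D=\frac n2\big[(S-I)^2S^{-1}-(X-I)^2X^{-1}\big]-\frac{d+1}2S^{-1}.
\]
By \eqref{eq:conc}, $\E\|S-I\|^8\le C(d/n)^4$. For $n\ge Cd$, the tail bound for the smallest singular value of a Gaussian matrix \cite[Proposition 10.4]{HMT} gives $\Pr(\|S^{-1}\|\ge Ct^2)\le t^{-(n-d)}$ for $t\ge1$. Hence $\E\|S^{-1}\|^4\le C$, and $\E\|D\|_F^2\le d\,\E\|D\|^2\le Cd^3$. The Gaussian logarithmic Sobolev inequality bounds the divergence by $\E\|D\|_F^2/n$. \qed

\subsection{Proof of Lemma~\ref{lem:bits}}

Let $D=\Lambda mT$ and $\alpha'=2\alpha\ln D$. We may assume that $\sqrt{mT}\,\alpha'^2$ is small.

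\paragraph{The simulation.} Before a round, the transcript confines each $Y_i$ to a set $\Omega$, which the next message partitions into cells $\Omega_s$. We discard cells of measure zero. Let $\gamma$ be the standard Gaussian measure, let $\nu=\gamma(\cdot\mid\Omega)$, and put
\[
p_s=\nu(\Omega_s),\qquad b=\E_\nu Y,\qquad b_s=\E_\nu[Y\mid\Omega_s].
\]
None of these depends on $\theta$. To simulate the message, draw independent $s,s'\sim p$ and measure $\theta$ with $Q=\sqrt{2\pi}\,(b_s-b_{s'})$. With probability $1/2$, output $s$. Otherwise output $s$ if the observation is positive, and $s'$ if it is not. All machines are handled in the same round.

\paragraph{Accuracy.} Write $t=\ip{\theta,Y}$, $t_s=\ip{\theta,b_s}$ and $\bar t=\ip{\theta,b}$. In the real protocol, given the transcript, the inputs are independent, and $Y_i$ has law $\nu^\theta\propto e^t\nu$. The real and simulated message probabilities are
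\[
p_s^\theta=p_s\frac{\E_\nu[e^t\mid\Omega_s]}{\E_\nu e^t},\qquad
\tilde p_s=p_s\Big(\frac12+\sum_{s'}p_{s'}\Phi\big(\sqrt{2\pi}\,(t_s-t_{s'})\big)\Big),
\]
where $\Phi$ is the standard normal distribution function.

Call $\Omega$ \emph{good} if $\E_\nu e^{|t|/\alpha}\le D^2$. By Jensen's inequality, a good set has $\E_\nu e^{|t|/\alpha'}\le e$. Hence $t^2$ and $e^t-1-t$ have norm at most $C\alpha'^2$ in $L^2(\nu)$. Also $\Phi(\sqrt{2\pi}u)=\frac12+u+O(u^2)$ for all real $u$. Conditional expectation contracts $L^2$ norms, so both $p^\theta_s/p_s$ and $\tilde p_s/p_s$ are within $C\alpha'^2$ of $1+t_s-\bar t$ in $L^2(p)$. Since $\tilde p_s\ge p_s/2$,
\[
\mathrm{KL}(p^\theta\,\|\,\tilde p)\le\sum_s\frac{(p_s^\theta-\tilde p_s)^2}{\tilde p_s}\le C\alpha'^4 .
\]

In the real protocol, $\E[\E_{\nu^\theta}e^{2|t|/\alpha}]\le C$. So $\E_{\nu^\theta}e^{2|t|/\alpha}\le D$ except with probability $C/D$. In that case $\Omega$ is good, because
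\[
\E_\nu e^{|t|/\alpha}=\frac{\E_{\nu^\theta}e^{|t|/\alpha-t}}{\E_{\nu^\theta}e^{-t}}\le D\,\E_{\nu^\theta}e^t\le D^2 .
\]
Thus all the sets that arise are good, except with probability $C/\Lambda$.

Consider the process that uses $\tilde p$ on good sets and $p^\theta$ on the others. By the chain rule and Pinsker's inequality, it is within $C\sqrt{mT}\,\alpha'^2$ of the real protocol. It agrees with the simulation until a set that is not good appears. This proves the distance bound for the simulation with unrestricted energy.

\paragraph{Energy.} Given the past, the measurement for one message has expected energy $4\pi\sum_sp_s\|b_s-b\|^2$. Let $V_i$ be the sum of $\sum_sp_s\|b_s-b\|^2$ over the $T$ messages of machine $i$. It is a function of the transcript.

Run the protocol with $Y_i\sim\gamma$ and the other inputs unchanged. Then $b$ is a martingale, so $\E V_i=\E\|b_{\rm final}\|^2$. Jensen's inequality gives
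\[
e^{\|b\|^2}\le\E_\nu e^{\ip{b,Y}}\le e^{\|b\|^2/2}/\gamma(\Omega),
\]
so $\|b\|^2\le2\ln(1/\gamma(\Omega))$. In each round, $\ln(1/\gamma(\Omega))$ increases in expectation by the entropy of $p$, which is at most $B\ln2$. Therefore $\E V_i\le2BT\ln2$ in this run.

On the event $\ip{\theta,Y_i}\le1$, the likelihood ratio of the real run to this one is at most $e$. In the real run, this event fails with probability at most $C\alpha^4$. By Markov's inequality, the real run satisfies
\[
\Pr\Big(\sum_iV_i>4\Lambda mBT\Big)\le\frac1\Lambda+Cm\alpha^4 .
\]
The same bound holds for the simulation, up to the distance already established.

Stop the simulation before any round that would take the running value of $\sum_iV_i$ above $4\Lambda mBT$. Its expected energy is then at most $16\pi\Lambda mBT$. Stop it also before its energy exceeds $16\pi\Lambda^2mBT$, which is necessary with probability at most $1/\Lambda$. The two stopping rules change the distance bound only by a constant factor. \qed

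\end{document}
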